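# The Exact Price of Forecast Errors in Online Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimistic Non-stochastic Control (NSC), an untrusted oracle forecasts the next few linear costs and revises its forecasts in every slot. We determine the minimax policy regret, including its leading constant, for every stable plant with at least two states and every positive profile of squared errors across lead times. The answer is expressed through a linear-quadratic regulator problem. The lower bound uses forecast revisions that no later input can offset, and the matching controller pools old forecasts with new ones. When nothing is known about the oracle's accuracy, the same regret is attainable within a factor $\sqrt2$, up to $o(\sqrt T)$. These results show how far the guarantee of `OptFTRL-C` can be improved. If all lead times are equally accurate, its dependence $\delta^{-2}$ on the stability margin becomes $\delta^{-3/2}$ on the hardest plant and $\delta^{-1}$ on the plant where it was tested. Both orders are optimal.

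## I. Introduction

In NSC [2], a controller operates a known linear plant

$$x_{t+1}=Ax_t+Bu_t+w_t$$

for $T$ slots. An adversary supplies the disturbances $w_t$ and the costs $c_t$, which are disclosed once the input $u_t$ has been chosen. Performance is measured by the *policy regret*

$$\mathcal R_T\doteq\sum_{t=1}^T c_t(x_t,u_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t\big(x_t(\pi),u_t(\pi)\big),$$

where each policy in $\Pi$ is rerun on the realized disturbances. The benchmark class consists of Disturbance Action Controller (DAC) policies.

Mhaisen and Iosifidis [1] equip the controller with an oracle that forecasts $c_t,\dots,c_{t+d}$ in each slot $t$. Every cost is thus forecast at $d+1$ different *lead times*. Write $E_k$ for the total squared error of the forecasts made $k$ slots ahead.

### A. Motivation

The controller `OptFTRL-C` of [1] uses a window $d$ of order $\delta^{-1}\log T$, where $\delta$ is the stability margin. For linear state costs and $\delta\le1/2$, Minkowski's inequality turns its guarantee [1, Thm. 1] into

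$$\mathcal R_T=\mathcal O\Big(1+r\sum_{k=0}^d(1-\delta)^k\sqrt{E_k}\Big),\tag{1}$$

where $r\propto1/\delta$ bounds the state that a benchmark policy can produce. A mistake that survives several revisions is charged at each of them, which [1] attributes to compounding.

Two obstacles stand in the way of deciding whether these charges are necessary. **First**, a controller that receives a revision can steer the state and undo some of its earlier decisions. Lower bounds for delayed feedback ignore this possibility. **Second**, lead times cannot be studied separately, since one surprise makes forecasts wrong at many of them. We therefore ask: *for a given plant and a given accuracy at each lead time, what is the least regret that can be guaranteed?*

### B. Contributions

We identify a function $V(E)$ that answers this question with the exact constant (Theorem 1). The lower bound holds for all causal controllers. We then show that not knowing which lead times are accurate is asymptotically free, and that not knowing the overall accuracy costs at most a factor $\sqrt2$ (Theorem 2).

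We also determine the worst case of $V$ over the plants considered in [1], up to an absolute constant and for every error profile (Proposition 1). When the increments $E_k-E_{k-1}$ are nondecreasing, the optimal bound replaces $\sqrt{E_k}$ in (1) by $\sqrt{E_k-E_{k-1}}$. Thus only the *new* error at each lead time has to be charged.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV states and proves the theorems, and Sec. V evaluates them on examples.

## II. Related Work

Optimistic regret bounds were developed in [3] and extended to delayed feedback in [4], on which [1] builds. The reduction from memory to delay has since been extended to constraints and dynamic benchmarks [5], [6]. Lookahead for DAC policies with strongly convex costs is treated in [7]. Dynamic regret bounds that weight prediction errors by their lead time appear in [8], [9]. These results do not determine the minimax regret for a given plant and error profile, and we know of no earlier result that does.

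Without forecasts, the worst-case effect of delay is known from [10] and that of memory from [11]. The work closest to our upper bound is Xu's counterfactual tracking [12]. It corrects the state after each change of policy and charges the change a *recovery cost*, which is a sum of norms of deviations. That reduction is tight up to a system-dependent factor. We take the idea of recovery from [12]. Our charge is quadratic and depends on the lead time, and we prove that it is exact.

Several other ingredients are borrowed. Keeping each new gradient orthogonal to the running sum is the optimal adversary on a ball [13]. Our update is a relaxation in the sense of [14], and its maximization over the unseen future follows $\mathcal H_\infty$ design [15]. The forecasts in our lower bound evolve as martingales, as in the stochastic models of [16], [17].

## III. Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. Inequalities between vectors are coordinatewise. We abbreviate $\sum_{s=a}^b h_s$ as $h_{a:b}$.

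**DAC policy class.** Let $\bar w_{t-1}\doteq(w_{t-1},\dots,w_{t-p})$, with $w_t=0$ for $t\le0$. The benchmark policies are $u_t=M\bar w_{t-1}$ for $M\in\mathcal M\doteq\{M:\|M\|\le\kappa_M\}$. The state and input dimensions are $d_x$ and $d_u$.

**Assumption 1.** $\|A\|_{\rm op}\le\mu\doteq1-\delta$ for some $\delta\in(0,1)$. Also $\|B\|_{\rm op}\le\kappa_B$, $\|w_t\|\le\kappa_w$ and $x_1=0$.

A *controller* is any causal rule for choosing $u_t\in\mathbb R^{d_u}$. It knows the model and $T$, and it may randomize as long as its inputs are integrable. A *DAC controller*, such as `OptFTRL-C`, always plays $u_t=M_t\bar w_{t-1}$ with $M_t\in\mathcal M$.

**Cost functions.** We use the linear costs analyzed in [1].

**Assumption 2.** $c_t(x_t,u_t)=\langle\theta_t,z_t\rangle$, where $z_t\doteq(x_t,\rho u_t)$ and $\rho\ge0$ is fixed.

The model of [1] has $\rho=1$, and its experiments have $\rho=0$. By linearity, the direct effect of the disturbances on the state cancels in the regret. From now on $x_t$ denotes the remaining part of the state, so that $x_{t+1}=Ax_t+Bu_t$. This part lies in the reachable subspace $\mathcal C$ of $(A,B)$.

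Let $X_tM\doteq(x_t(M),u_t(M))$ be the state-input pair of policy $M$. The map $X_t$ is linear and is known in slot $t$. Let $\mathcal X$ be the set of all $X_tM$ as $t\ge1$, $M\in\mathcal M$ and the disturbances vary. It is bounded, because

$$\|u_t(M)\|\le\bar u\doteq\kappa_M\kappa_w\sqrt p,\qquad\|x_t(M)\|\le r\doteq\kappa_B\bar u/\delta.$$

**Predictions.** For $0\le k\le d$, a forecast $\tilde\theta_t^{(k)}$ of $\theta_t$ arrives before the action of slot $\max(1,t-k)$. We add the default forecast $\tilde\theta_t^{(d+1)}\doteq0$, which is always available. The *error profile* $E=(E_0,\dots,E_{d+1})$ is given by

$$\varepsilon_{t,k}\doteq\|\theta_t-\tilde\theta_t^{(k)}\|^2,\qquad E_k\doteq\sum_{t=1}^T\varepsilon_{t,k}.$$

The last entry measures the costs themselves. It is at most $\alpha^2T$ if $\|\theta_t\|\le\alpha$. An *instance* is a sequence of disturbances, costs and forecasts.

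## IV. Minimax Regret with Revised Forecasts

We begin by defining $V$. A *price list* is a vector $q=(q_0,\dots,q_{d+1})$ with positive entries. The total price of the forecasts already available for a cost $k$ slots ahead is

$$Q_k\doteq\sum_{j=\min(k,d+1)}^{d+1}q_j.$$

A *continuation* of $\xi\in\mathcal C\times\mathbb R^{d_u}$ is a sequence $(x_k,u_k)_{k\ge0}$ with $(x_0,u_0)=\xi$ and $x_{k+1}=Ax_k+Bu_k$. Its *$q$-cost* is $\sum_{k\ge0}\|z_k\|^2/Q_k$. Let $J_q(\xi)$ be the infimum of this cost over continuations, and set

$$\Gamma(q)\doteq\sup_{\xi\in\mathcal X}J_q(\xi),\qquad V(E)\doteq\inf_q\sqrt{\Gamma(q)\,\langle q,E\rangle}.\tag{2}$$

Here $J_q$ is the value of a linear-quadratic regulator problem whose weights are constant after step $d$, so a Riccati recursion computes it. Since $\Gamma(sq)=\Gamma(q)/s$, we also have

$$V(E)^2=\inf\{\langle q,E\rangle:\Gamma(q)<1\}.\tag{3}$$

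The *free* continuation has $u_k=0$ for $k\ge1$. Define $\Gamma^\circ$ and $V^\circ$ as in (2), with the $q$-cost of the free continuation in place of $J_q$.

Next we describe the controller. A *recovery* $\Phi$ is a linear map that assigns a continuation to each $\xi$. It has *length* $N\le\infty$ if these continuations vanish after step $N$. It *certifies* $q$ if $\Phi(\xi)$ has $q$-cost at most $1$ for every $\xi\in\mathcal X$.

In slot $t$, the controller holds a price list $q^t$, a recovery $\Phi_t$ of length $N$ that certifies it, and a parameter $\lambda_t>0$. These may depend on the past, and $\lambda_t$ is nondecreasing. Let $U_t(M)$ be the input sequence over slots $1,\dots,T$ that follows policy $M$ through slot $t$ and then follows $\Phi_t(X_tM)$. Its total cost under a cost sequence $\vartheta$ has the form $\langle S_t(\vartheta),M\rangle$, with $S_t$ linear. Put $U_0=0$ and $S_0=0$.

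Give the forecast $\tilde\theta_s^{(k)}$ the weight

$$\omega_t(s,k)\doteq\max\big\{q^\tau_k/\lambda_\tau:\ 1\le\tau\le t,\ \ \tau\le s\le\tau+N,\ \ k\ge\min(s-\tau,d+1)\big\},$$

where the maximum of an empty set is $0$. Only forecasts that have arrived receive positive weight. Define

$$F_t(M,\vartheta)\doteq\sum_{s\le t}\langle S_s(\vartheta)-S_{s-1}(\vartheta),M_s-M\rangle-\frac{\lambda_t\|M\|^2}{2\kappa_M^2}-\frac12\sum_{s,k}\omega_t(s,k)\|\vartheta_s-\tilde\theta_s^{(k)}\|^2.$$

Let $\Theta_t$ be the set of sequences $\vartheta$ with $\vartheta_s=\theta_s$ for $s<t$. The controller computes

$$M_t\in\operatorname*{argmin}_{M_t\in\mathcal M}\ \sup_{M\in\mathcal M,\ \vartheta\in\Theta_t}F_t(M,\vartheta),\tag{4}$$

$$u_t=M_t\bar w_{t-1}+\sum_{s<t}\big[U_s(M_s-M_{s+1})\big]_t.\tag{5}$$

The sum in (5) corrects the state for recent policy changes. It vanishes for the free recovery. For a fixed recovery of finite length, it is bounded independently of $T$.

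> **Algorithm 1: `PoolFTRL-C`.** For $t=1,\dots,T$:
> 1. Receive the new forecasts and retain the old ones.
> 2. Choose $(q^t,\Phi_t,\lambda_t)$.
> 3. Compute $M_t$ by (4) and apply the input (5).
> 4. Observe $\theta_t$ and recover $w_t$.

Let $\mathcal R_T^\star(e)$ be the minimax expected regret over instances with $E\le Te$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $e\in(0,\infty)^{d+2}$.*

*(a) $\mathcal R_T^\star(e)\le V(e)\sqrt T$ for every $T$.*

*(b) Let $d_x\ge2$ and $0\le v<V(e)$. There is an $\alpha<\infty$ such that, for all large $T$, every controller has expected regret at least $v\sqrt T$ on some instance with $E\le Te$. The instance is fixed in advance, and its costs and forecasts have norm at most $\alpha$. Consequently,*

$$\lim_{T\to\infty}\mathcal R_T^\star(e)/\sqrt T=V(e).$$

*For every $d_x$, the lower bound holds for $v<V(e)/\sqrt2$, even if all disturbances are announced beforehand.*

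*(c) For DAC controllers, (a) holds with $V^\circ$ in place of $V$. If $p=1$, so does (b).*

The controller in (a) is tuned to $e$. The next theorem removes this knowledge.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let all costs and forecasts have norm at most a known $\alpha$. A controller that is told nothing about $E$ can guarantee*

$$\mathcal R_T\le\sqrt2\,V(E)+o(\sqrt T),$$

*uniformly over instances. If it is told only a number $v>0$ with $V(E)\le v\sqrt T$, it can guarantee $\mathcal R_T\le v\sqrt T+o(\sqrt T)$.*

**Discussion.** The plant and the window are fixed in these limits. Three features help in reading the results.

*Pooled forecasts:* The deviation $z_k$ is divided by the tail sum $Q_k$. A price paid for an error at one lead time therefore also covers every shorter lead time. This is how the compounding in (1) is avoided.

*Plant dependence:* If $B=0$ and $\rho=1$, then $V(E)=\bar u\min_k\sqrt{E_k}$, the memoryless optimistic rate. If all $E_k$ are equal, then $V(E)^2$ is $E_0$ times the supremum over $\mathcal X$ of the unweighted regulator cost.

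*Bounded costs and longer windows:* Scaling $e$ by $s^2$ scales both $V$ and $\alpha$ by $s$. The lower bound therefore applies under any prescribed bound on the costs, once $e$ is scaled down enough. The same instances also serve for any longer window, including that of [1], with error at most $Te_{d+1}$ at each added lead time.

The proofs occupy three subsections: the upper bound, the lower bound, and adaptation to an unknown profile.

### A. A certified price list is achievable

We first show that recoveries of finite length suffice. Let $J_q^n(\xi)$ be the minimum of $\sum_{k=0}^n\|z_k\|^2/Q_k$ over continuations of $\xi$.

**Lemma 1.** *For each $q$ there is a constant $C$ with the following property. For every $n\ge1$, some recovery of finite length has $q$-cost at most $J_q^n(\xi)+C\|\xi\|^2/n$ at every $\xi$. Hence $J_q^n\uparrow J_q$, and every $q$ with $\Gamma(q)<1$ is certified by a recovery of finite length.*

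*Proof.* The least-squares problem defining $J_q^n$ has a minimizer that is linear in $\xi$. Write its states as $x_k=Y_k\xi$. Its cost is at most that of the free continuation, which is $\mathcal O(\|\xi\|^2)$ by stability. Since $Q_k\le Q_0$, summing over an orthonormal basis gives $\sum_{k=1}^n\|Y_k\|^2\le C_1$, with $C_1$ independent of $n$. Choose $k\in\{1,\dots,n\}$ with $\|Y_k\|^2\le C_1/n$.

Follow the minimizer until state $x_k$. As $x_k\in\mathcal C$, a fixed linear choice of the next $d_x$ inputs brings it to zero, at $q$-cost at most $C_2\|x_k\|^2$. This is the required recovery. The other claims follow because $J_q^n\le J_q$ and $\mathcal X$ is bounded. ∎

**Lemma 2.** *On every instance, Algorithm 1 satisfies*

$$\mathcal R_T\le\frac{\lambda_T}{2}+\frac12\sum_{s=1}^T\sum_{k=0}^{d+1}\varepsilon_{s,k}\max_{\max(1,s-N)\le\tau\le s}\frac{q_k^\tau}{\lambda_\tau}.$$

*Proof.* The sequence $(U_s-U_{s-1})(M)$ vanishes before slot $s$. Summation by parts therefore shows that the inputs (5) form the sequence $\sum_{s=1}^T(U_s-U_{s-1})(M_s)$. Policy $M$ has input sequence $U_T(M)$. Hence the regret against $M$ equals

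$$\sum_{s=1}^T\langle S_s(\theta)-S_{s-1}(\theta),M_s-M\rangle.\tag{6}$$

We claim that $F_t$ is jointly concave on $\mathcal M\times\Theta_t$. Take a direction $(H,h)$ with $h_s=0$ outside $t\le s\le T$. The second-order part of $F_t$ in this direction is

$$-\langle S_t(h),H\rangle-\frac{\lambda_t\|H\|^2}{2\kappa_M^2}-\frac12\sum_{s,k}\omega_t(s,k)\|h_s\|^2.\tag{7}$$

Let $z_j$ belong to the continuation $\Phi_t(X_tH)$, and let $Q_j$ be the tail sums of $q^t$. Certification and scaling give $\sum_j\|z_j\|^2/Q_j\le\|H\|^2/\kappa_M^2$. By Young's inequality,

$$|\langle S_t(h),H\rangle|=\Big|\sum_{j=0}^N\langle h_{t+j},z_j\rangle\Big|\le\frac{\lambda_t\|H\|^2}{2\kappa_M^2}+\sum_{j=0}^N\frac{Q_j\|h_{t+j}\|^2}{2\lambda_t}.$$

Since $\sum_k\omega_t(t+j,k)\ge Q_j/\lambda_t$ for $0\le j\le N$, expression (7) is nonpositive. This proves the claim.

Let $\Psi_t$ be the optimal value in (4), with $F_0=0$ and $\Psi_0=0$. The function $F_t$ is continuous, is affine in $M_t$, and $\mathcal M$ is compact and convex. Sion's minimax theorem thus allows us to exchange the minimum and the supremum. After the exchange, choosing $M_t=M$ removes the term $s=t$ from the first sum of $F_t$. Both $\lambda_t$ and $\omega_t$ are nondecreasing, and $\Theta_t\subseteq\Theta_{t-1}$. Therefore

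$$\Psi_t\le\sup_{\mathcal M\times\Theta_t}F_{t-1}\le\Psi_{t-1}.$$

It follows that $F_T(M,\theta)\le0$ for every $M\in\mathcal M$. Together with (6), this gives the bound. ∎

*Proof of Theorem 1(a).* Fix $q$ with $\Gamma(q)<1$. In every slot use $q$, a recovery from Lemma 1, and $\lambda_t=\sqrt{T\langle q,e\rangle}$. Lemma 2 gives $\mathcal R_T\le\sqrt{T\langle q,e\rangle}$. Now apply (3). Using the free recovery, with $N=\infty$ and $\Gamma^\circ(q)<1$, proves the upper bound in (c). ∎

### B. No controller pays less

The adversary needs costs that it can disclose without letting the controller profit from them. A *probe* consists of a slot $\tau$, admissible disturbances $w_1,\dots,w_{\tau-1}$, and cost vectors $a_0,\dots,a_n$, not all zero, such that

$$\sum_{j=0}^n\langle a_j,z_j\rangle=0\quad\text{for every continuation of }\xi=0.\tag{8}$$

By (8), the same sum over a continuation of any $\xi$ depends only on $\xi$. Call this linear function $\Lambda(\xi)$. Once the action of slot $\tau$ is taken, later inputs cannot change it.

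Define the matrix $Z$ by $\langle Z,M\rangle=\Lambda(X_\tau M)$. The *gain* of the probe is $\gamma\doteq\kappa_M\|Z\|$. Its *footprint* $b$ is given by

$$b_k\doteq\sum_{j\le\min(k,n)}\|a_j\|^2\quad(k\le d),\qquad b_{d+1}\doteq\sum_{j\le n}\|a_j\|^2.$$

Exchanging sums shows that $\langle q,b\rangle=\sum_jQ_j\|a_j\|^2$.

**Lemma 3.** *$\Gamma(q)=\sup\gamma^2/\langle q,b\rangle$, where the supremum is over probes.*

*Proof.* The vectors $(z_0,\dots,z_n)$ of the continuations of $\xi$ form an affine subspace. Its squared distance from the origin, in the squared norm $\sum_j\|z_j\|^2/Q_j$, is $J_q^n(\xi)$. Condition (8) says that $a$ annihilates the directions of this subspace. The dual formula for the distance gives

$$J_q^n(\xi)=\max_{a\ne0\text{ satisfying (8)}}\frac{\Lambda(\xi)^2}{\sum_jQ_j\|a_j\|^2}.$$

Take the supremum over $\xi\in\mathcal X$ and $n$, and use Lemma 1. ∎

Different probes may be best at different lead times, so the adversary combines several.

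**Lemma 4.** *If $0\le v'<V(e)$, there are finitely many probes with $\sum_ib^i\le e$ and $\sum_i\gamma_i^2>v'^2$.*

*Proof.* Multiplying the costs of a probe by $s$ multiplies $(b,\gamma^2)$ by $s^2$. The finite sums of such pairs, including the empty sum, therefore form a convex cone $\mathcal K$. Let

$$G\doteq\sup\{y:(b,y)\in\mathcal K,\ b\le e\},$$

which is finite by Lemma 3. The origin is strictly feasible, so Lagrange duality provides a vector $q\ge0$ with

$$G=\langle q,e\rangle+\sup_{(b,y)\in\mathcal K}\big(y-\langle q,b\rangle\big).$$

A linear function that is bounded above on a cone has supremum zero there. Hence $G=\langle q,e\rangle$, and $\gamma^2\le\langle q,b\rangle$ for every probe. Lemma 3 gives $\Gamma(q+\eta\mathbf 1)\le1$ for all $\eta>0$. Letting $\eta\downarrow0$ in (2) yields $V(e)^2\le G$. ∎

*Proof of Theorem 1(b).* Choose $v'\in(v,V(e))$ and take the probes of Lemma 4, say $m$ of them. Fix a rest length $\Delta>p$, and choose $L$ so that $\tau+n+\Delta\le L$ for each probe. Multiply all their costs by $\sqrt{mL}$. Divide time into blocks of length $L$ and cycle through the probes $\lfloor T/(mL)\rfloor$ times, one probe per block. The footprints of the blocks sum to at most $Te$. Their squared gains sum to at least $v'^2(T-mL)$.

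*The instance.* Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. In block $i$, play the probe's disturbances multiplied by a rotation $O_i$, chosen below as a function of the earlier signs. Let $\tau_i$ be the position of the probe's slot $\tau$, and set $\theta_{\tau_i+j}=\sigma_ia_j$. All other costs and disturbances are zero.

A forecast of a cost in block $i$ is zero if it arrives in or before slot $\tau_i$, and exact if it arrives later. For $k\le d$, the lead-$k$ forecast of $\theta_{\tau_i+j}$ is thus of the first kind precisely when $j\le k$. The errors in the block equal its footprint, so $E\le Te$. Costs and forecasts are bounded independently of $T$.

*The controller's cost.* By (8), any controller pays $\sigma_i\Lambda_i(x_{\tau_i},u_{\tau_i})$ in block $i$. Nothing it observes before choosing $u_{\tau_i}$ depends on $\sigma_i$. Its expected total cost is therefore zero.

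*The benchmark's cost.* Policy $M$ pays $\sigma_i\langle Z_i+D_i,M\rangle$ in block $i$. The term

$$Z_i=Z\,(I_p\otimes O_i^\top)$$

comes from the block's own disturbances, with $Z$ the matrix of its scaled probe. It has the same norm as $Z$. The term $D_i$ comes from the disturbances of earlier blocks. These contribute no input at $\tau_i$, and a state of norm at most $r\mu^{\Delta-p}$. Thus $\kappa_M\|D_i\|\le C\sqrt{mL}\,\mu^{\Delta-p}$, with $C$ independent of $\Delta$ and $T$. There are at most $T/L$ blocks and $D_i$ depends only on earlier signs, so

$$\kappa_M\,\mathbb E\Big\|\sum_i\sigma_iD_i\Big\|\le\kappa_M\Big(\sum_i\mathbb E\|D_i\|^2\Big)^{1/2}\le C\sqrt{mT}\,\mu^{\Delta-p}.\tag{9}$$

Choose $O_i$ so that $Z_i$ is orthogonal to $\sum_{j<i}\sigma_jZ_j$. To see that this is possible, note that their inner product is linear in $O_i$. For $d_x\ge2$ it has mean zero under the Haar measure on the connected group $SO(d_x)$, so it vanishes somewhere. Pythagoras' theorem now gives

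$$\kappa_M\Big\|\sum_i\sigma_iZ_i\Big\|\ge v'\sqrt{T-mL}.\tag{10}$$

The best policy has cost $-\kappa_M\|\sum_i\sigma_i(Z_i+D_i)\|$. By (9) and (10),

$$\mathbb E\mathcal R_T\ge v'\sqrt{T-mL}-C\sqrt{mT}\,\mu^{\Delta-p}.$$

Taking first $\Delta$ and then $T$ large makes this at least $v\sqrt T$. Some fixed choice of signs does at least as well as the average.

For arbitrary $d_x$, take $O_i=I$. The disturbances are then deterministic and may be announced. In Euclidean space, $\mathbb E\|\sum_i\sigma_iZ_i\|\ge(\frac12\sum_i\|Z_i\|^2)^{1/2}$ for fixed $Z_i$ [18]. This replaces (10) at the loss of a factor $\sqrt2$. ∎

*Proof of the lower bound in Theorem 1(c).* When $p=1$, every DAC controller and every benchmark policy has zero input after $\tau_i$ for the rest of block $i$. We may therefore drop (8) and define $\Lambda$ using the free continuation. Lemma 3 then holds for $\Gamma^\circ$ by the Cauchy–Schwarz inequality and its equality case. Lemma 4 and the construction above apply unchanged. ∎

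### C. The prices can be learned

*Proof of Theorem 2.* First fix finitely many price lists $q(1),\dots,q(n)$ with $\Gamma<1$. By Lemma 1, they are certified by recoveries of a common finite length $N$. The function $(z,Q)\mapsto\|z\|^2/Q$ is convex, so any mixture of these recoveries certifies the same mixture of the lists.

Give list $i$ the loss $l_{s,i}\doteq\sum_kq_k(i)\varepsilon_{s,k}$. This loss is known after slot $s$ and is bounded by a constant $\bar l$. In slot $t$, mix the lists and recoveries with the exponential weights [19]

$$\pi_{t,i}\propto\exp\Big(-\nu\sum_{s<t}l_{s,i}\Big).$$

Since $1-e^{-\nu l}\ge\nu e^{-\nu\bar l}l$ on $[0,\bar l]$, telescoping the logarithm of the normalizing sum gives

$$\sum_s\langle\pi_s,l_s\rangle\le e^{\nu\bar l}\Big(\min_i\langle q(i),E\rangle+\frac{\log n}{\nu}\Big).\tag{11}$$

Also $\pi_t\le e^{\nu\bar l}\pi_{t+1}$, so $q^\tau\le e^{\nu\bar lN}q^s$ whenever $s-N\le\tau\le s$. With $f_s\doteq e^{\nu\bar lN}\langle\pi_s,l_s\rangle$, Lemma 2 implies

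$$\mathcal R_T\le\frac{\lambda_T}{2}+\sum_s\frac{f_s}{2\lambda_{\max(1,s-N)}}.\tag{12}$$

Set $K_0\doteq(N+1)\bar l\,e^{\nu\bar lN}$ and $\lambda_t\doteq\sqrt{2(K_0+f_{1:t-1})}$. Then $\lambda_{\max(1,s-N)}\ge\sqrt{2f_{1:s}}$. The inequality $\sum_sf_s/\sqrt{f_{1:s}}\le2\sqrt{f_{1:T}}$ turns (12) into

$$\mathcal R_T\le\sqrt{2(K_0+f_{1:T})}.\tag{13}$$

It remains to choose the lists. On nonnegative profiles, $V^2$ is monotone and homogeneous of degree one. It is therefore lower semicontinuous, because every profile close enough to $e$ dominates $(1-\eta)e$. For $\eta>0$, the sets $\{e:\langle q,e\rangle<V(e)^2+\eta\}$ with $\Gamma(q)<1$ are thus open, and by (3) they cover the unit simplex. A finite subcover provides lists with

$$\min_i\langle q(i),E\rangle\le V(E)^2+\eta\sum_kE_k\quad\text{for all }E\ge0.$$

Both $V(E)^2$ and $\sum_kE_k$ are $\mathcal O(T)$. Choose $\nu$ so that $e^{\nu\bar l(N+1)}\le1+\eta$, where $\eta\le1$. Then (11) gives $f_{1:T}\le V(E)^2+C\eta T+K_\eta$, where $C$ is independent of $\eta$ and neither constant depends on $T$ or the instance. Letting $\eta$ decrease slowly enough with $T$ in (13) proves the first claim. For the second, use $\lambda_t=v\sqrt T$ in (12). ∎

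## V. Examples

Throughout this section, $\delta\le1/2$ and $E$ has positive entries.

**The hardest plant.** Let

$$g_0\doteq\sqrt{1+\rho^2\delta^2/\kappa_B^2},\qquad g_k\doteq\mu^{k-1}\ \ (1\le k\le d),\qquad g_{d+1}\doteq\frac{\mu^d}{\sqrt{1-\mu^2}},$$

and define

$$W(E)\doteq\max\Big\{\sum_{k=0}^{d+1}g_k\phi_k:\ \sum_{j\le k}\phi_j^2\le E_k\text{ for }0\le k\le d+1\Big\}.$$

**Proposition 1.** *Every plant satisfying Assumption 1 has $V(E)\le V^\circ(E)\le rW(E)$. One such plant, with a single input, has $V(E)\ge rW(E)/100$ for all $E$ simultaneously.*

*Proof.* Write $G(q)\doteq\sum_{k=0}^{d+1}g_k^2/Q_k$. Lagrange duality with multipliers $q/2$, followed by rescaling $q$, gives

$$W(E)=\inf_q\tfrac12\big(\langle q,E\rangle+G(q)\big)=\inf_q\sqrt{G(q)\langle q,E\rangle}.$$

It thus suffices to compare $\Gamma$ and $\Gamma^\circ$ with $r^2G$. The free continuation of $X_tM$ has $\|z_0\|\le rg_0$ and $\|z_k\|=\|A^{k-1}x_{t+1}(M)\|\le r\mu^{k-1}$ for $k\ge1$. Hence $\Gamma\le\Gamma^\circ\le r^2G$.

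For the lower bound we use a leaky conveyor belt. Let $m=\lfloor1/\delta\rfloor$ and $d_x=3m+d$. The matrix $A$ multiplies each coordinate by $\mu$ and moves it one place forward, discarding the last. The column $B$ has entries $\kappa_B/\sqrt m$ in its first $m$ places and zeros elsewhere. Note that $m\ge1/(2\delta)$ and $1/16\le\mu^{2m}\le1/2$.

Under a constant disturbance, some benchmark policy applies the constant input $\bar u$ from slot $p+1$ onward. Eventually each of the coordinates $m+1,\dots,2m$ is at least $\kappa_B\bar u\sqrt m\,\mu^{2m}$, so together they have norm at least $r/32$. Later inputs cannot affect this load as it moves along the belt. Every continuation therefore has

$$\|z_0\|\ge rg_0/32,\qquad\|z_k\|\ge r\mu^k/32\quad(1\le k\le d+m).$$

Now $\mu^{2k}\ge g_k^2/4$ for $1\le k\le d$, and

$$\sum_{k=d+1}^{d+m}\mu^{2k}=\mu^2(1-\mu^{2m})g_{d+1}^2\ge g_{d+1}^2/8.$$

Thus $\Gamma\ge r^2G/8192$, which proves the claim. ∎

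To compare with (1), let $I_k\doteq E_k-E_{k-1}$, with $E_{-1}=0$. If $I_0\le\dots\le I_d$ and $E_{d+1}\ge E_d$, then

$$0\le W(E)-\sum_{k=0}^dg_k\sqrt{E_k-E_{k-1}}\le g_{d+1}\sqrt{E_{d+1}}.\tag{14}$$

For the left inequality, take $\phi_k=\sqrt{I_k}$ for $k\le d$ and $\phi_{d+1}=0$. For the right one, use $g_k\phi_k\le\frac{g_k}{2\sqrt{I_k}}(\phi_k^2+I_k)$ and sum by parts, noting that $g_k/\sqrt{I_k}$ is nonincreasing. With bounded costs and the window of [1], the right side of (14) vanishes as $T$ grows.

**The plant tested in [1].** The experiments of [1] use $A=\mu I$, $B=I$ and $\rho=0$, so we take $\kappa_B=1$.

**Proposition 2.** *For this plant $V^\circ(E)=rW(E)$. If $E_0\le\dots\le E_{d+1}$, then*

$$V(E)=\begin{cases}r\big(\sqrt{E_0}+\sqrt{E_1-E_0}\big),&E_1\ge2E_0,\\[2pt] r\sqrt{2E_1},&E_1\le2E_0.\end{cases}$$

*Proof.* The pair $\xi$ determines $x_0$ and $x_1$, and one further input brings the state to zero. On $\mathcal X$ both states have norm at most $r$. Under a constant input of norm $\bar u$, both norms tend to $r$. Hence $\Gamma(q)=r^2(1/Q_0+1/Q_1)$ and $\Gamma^\circ=r^2G$. For given $Q_0>Q_1$, the infimum of $\langle q,E\rangle$ is $Q_0E_0+Q_1(E_1-E_0)$. With $s=Q_0/Q_1$,

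$$V(E)^2=r^2\inf_{s>1}\Big(E_1+sE_0+\frac{E_1-E_0}{s}\Big),$$

and minimizing over $s$ gives the formula. ∎

Table I compares the three rates. By Theorem 1(c), when $p=1$ every DAC controller is held to the rate of the hardest plant even on the plant of [1]. No retuning of `OptFTRL-C` can then reach the last column.

| Profile | Bound (1) | Hardest plant (tight) | Plant of [1] (tight) |
|---|---|---|---|
| $E_k=E_0$ | $\delta^{-2}$ | $\delta^{-3/2}$ | $\delta^{-1}$ |
| $E_k=(k+1)E_0$ | $\delta^{-5/2}$ | $\delta^{-2}$ | $\delta^{-1}$ |

*Table I. Order of the regret in units of $\kappa_B\bar u\sqrt{E_0}$, for $\rho=0$ and $d\ge1/\delta$.*

This plant also shows that Theorem 2 needs an additive term. If $d\ge2$, the formula for $\Gamma$ gives $V(E)=0$ whenever $E_1=0$ or $E_2=0$. Use a constant nonzero disturbance, and let the only nonzero cost be a state cost $\theta_T=\pm a$ with a random sign. Let its lead-1 forecast be $a$, its lead-2 forecast be $-a$, and all other forecasts be zero. Then $V(E)=0$ for either sign. For $T\ge3$, however, every controller has expected regret $\max_M\langle a,z_T(M)\rangle>0$.

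## VI. Conclusion

For linear costs, the minimax regret under revised forecasts is the function $V$ in (2). It shows that the compounding in the bound of [1] can be removed, and it gives the limit of any further improvement on each plant. The exact result concerns total squared errors and unconstrained inputs. We have not determined the exact value under per-slot error bounds, under hard actuator limits, or for DAC controllers with $p>1$. Nor do we know whether the factor $\sqrt2$ in Theorem 2 is optimal.
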